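\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MP}{\mathrm{MP}_\varphi}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\hv}{\widehat v}

\title{Adam Tunes Itself to a Power-Law Weight Spectrum\\
\large Denominator Homogenization, Edge Transfer, and a Sharp Learning-Rate Threshold}
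\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Adam can drive a weight matrix to a limiting spectral distribution with an exact power-law tail, although the data, the noise and the initialization are Gaussian and the teacher has rank one. The model is a linear layer with $h\asymp d$ outputs, trained on $n\asymp d$ fixed inputs with fresh label noise, in the limit $d\to\infty$, $\beta_2\to1$. Below an explicit critical learning rate $\eta_c$, the limiting distribution $\mu_\eta$ has compact support. For every $\eta\ge\eta_c$,
\[
\mu_\eta((x,\infty))\sim Cx^{-3/2},
\]
with an explicit constant that does not depend on $\eta$. The cause is that Adam's coordinatewise step sizes concentrate at one value, and this value stops increasing when it reaches the stability threshold. With weight decay and no momentum, the theorem is uniform in the dimension and gives a dimension-free onset time. With arbitrary momentum and no weight decay, it holds when $\beta_2\to1$ first. The corresponding non-adaptive methods have a compactly supported limit or diverge, at every step size but one.
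\end{abstract}

\tableofcontents

\section{The unconditional target}
The object of study is the Adam trajectory, with $m_0=v_0=0$, $\varepsilon>0$ and decoupled weight decay $\omega\ge0$:
\begin{align}
m_t&=\beta_1m_{t-1}+(1-\beta_1)G_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\,G_t\odot G_t,\label{eq:adam1}\\
\widehat m_t&=m_t/(1-\beta_1^t),\qquad \hv_t=v_t/(1-\beta_2^t),\qquad D_t=\eta/(\sqrt{\hv_t}+\varepsilon),\\
W_{t+1}&=(1-\omega)W_t-D_t\odot\widehat m_t.\label{eq:adam3}
\end{align}
Trained weight matrices often have spectra that are fitted by power laws \cite{MM}. In small teacher-student experiments, Adam and large learning rates favor this shape \cite{Wang,Koth}. Liu \cite{Liu,Liu2} derives hitting-time laws for its onset under hypotheses on the trajectory. In \cite{Liu} these include a balanced denominator and an edge profile that is already regularly varying. This leaves three questions. Does Adam's denominator really homogenize? Where can a power law come from when no input contains one? What fixes its exponent?

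We answer all three in a model where the actual recursion can be followed for arbitrarily long times. The argument has three links. (i) With the denominator frozen, the variance of a mode has a simple pole at the stability threshold (Lemma~\ref{lem:frozen}). (ii) The entries of $D_t$ concentrate at one number, which equals that threshold for all $\eta\ge\eta_c$ (Theorems~\ref{thm:U} and~\ref{thm:M}). (iii) The pole then lies at the upper edge of the data spectrum and maps this edge to a power-law tail (Theorem~\ref{thm:edge}). Most of the work is in (ii).

\paragraph{What ``unconditional'' means.}
Every hypothesis concerns the data, the teacher, the initialization or the hyperparameters. None concerns the trajectory. The price is a different model from that of \cite{Liu}: our loss is quadratic in the trained layer, and the labels are noisy.

\paragraph{Earlier work and borrowed ideas.}
Existing explanations of heavy tails use multiplicative noise, which makes individual weights heavy-tailed \cite{GSZ}, or a power-law target \cite{Def}, or a postulated matrix ensemble \cite{HWM}. Dynamical theories with finitely many outputs give a fixed bulk plus outliers \cite{LPB}. We know of no published proof that Adam produces a power-law limiting spectral distribution from light-tailed ingredients.

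Cohen et al.\ observed that Adam settles at its stability threshold \cite{Cohen1}; see \cite{FY} for recent rigorous work on this feedback. A convex program for the noiseless stationary preconditioner of RMSProp is derived heuristically in \cite{Cohen2}, and the Lyapunov function in Appendix~\ref{app:M} is a noisy relative of that program. It is known in neuroscience that a noisy linear system placed \emph{by hand} at its instability has a power-law covariance spectrum \cite{HS}, with our exponent for symmetric random couplings \cite{Pach}. The saturation at $\eta_c$ parallels condensation in the spherical spin glass \cite{KTJ}. Our contribution is the proof that Adam's $hd$ separate feedback loops reach this critical point without tuning and agree with one another there.

\section{Spectral observable and hitting time}
Let $W_t\in\R^{h\times d}$ with $h/d\to\varphi\in(0,\infty)$. Let $\mu_t$ be the empirical eigenvalue distribution of $d^{-1}W_t^\top W_t$. Section~\ref{sec:edge} constructs a law $\mu_\eta$ and a step size $\kappa$. With $d_L$ the L\'evy distance, put
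\begin{equation}
\Psi_t=d_L(\mu_t,\mu_\eta)+\frac1{hd}\sum_{i,j}(D_{t,ij}-\kappa)^2 .
\end{equation}
The hitting time and the expected fraction of bad steps are
\begin{equation}
\tau_\delta=\inf\{t\ge1:\Psi_t\le\delta\},\qquad R_T(\delta)=\frac1T\sum_{t=1}^T\PP(\Psi_t>\delta).
\end{equation}
Clearly $\PP(\tau_\delta>T)\le R_T(\delta)$. Since $d_L$ ignores any $o(d)$ eigenvalues, outliers cannot create a tail in this sense.

\section{The teacher-student model}
\subsection{A linear layer with label noise}
Fix $n$ inputs in $\R^d$, arranged as the rows of $X$, and let $S=X^\top X/n$. The student is $x\mapsto Wx/\sqrt d$. At each step the label of an input $x$ is $W_\star x/\sqrt d$ plus fresh $N(0,\sigma^2(n/d)I_h)$ noise, where $\sigma>0$. The loss is $d/(2n)$ times the sum of squared errors over all inputs. The factor $d$ only sets the units of $\varepsilon$. In law,
\begin{equation}\label{eq:grad}
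G_t=(W_t-W_\star)S+\sigma\,\Xi_tS^{1/2},
\end{equation}
where the $\Xi_t$ are independent $h\times d$ standard Gaussian matrices. This is a matrix form of the noisy quadratic model \cite{NQM}. The initialization is independent of the noise and satisfies $\E\|W_1-W_\star\|_F^2\le C_0hd$.

We treat two regimes.
\begin{itemize}[leftmargin=3em,itemsep=2pt]
\item[(U)] $\beta_1=0$, $\omega\in(0,1)$, and $\|W_\star\|_F=o(d)$.
\item[(M)] $\beta_1\in[0,1)$, $\omega=0$, and $\operatorname{rank}W_\star=o(d)$.
\end{itemize}
Both allow a rank-one teacher of norm $\sqrt d$. The numbers $\eta,\varepsilon,\sigma,\beta_1,\omega,C_0$ are fixed. We write $b=1-\beta_2$ and $q=1-\omega$.

\subsection{The data spectrum}
We condition on the inputs, so $S=S_d$ is deterministic.

\begin{assumption}[Balanced Gram matrix]\label{ass:S}
There is a compactly supported probability measure $\nu$, with $\Lambda=\max\operatorname{supp}\nu$, such that:
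\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\|S\|\to\Lambda$ and $\liminf\lambda_{\min}(S)>0$;
\item $d^{-1}\sum_j\left|\chi(S)_{jj}-\int\chi\,d\nu\right|\to0$ for every continuous $\chi$;
\item $\nu((\Lambda-r,\Lambda])\sim c_\nu r^\zeta$ as $r\downarrow0$, for some $c_\nu,\zeta>0$.
\end{enumerate}
\end{assumption}

The inputs may be the outputs of any frozen feature map with this property. The basic example is the following.

\begin{lemma}[Isotropic Gaussian inputs]\label{lem:wishart}
If $X$ is standard Gaussian and $d/n\to\rho\in(0,1)$, then Assumption~\ref{ass:S} holds almost surely. Here $\nu$ is the Marchenko--Pastur law, $\Lambda=(1+\sqrt\rho)^2$, $\zeta=3/2$ and $c_\nu=2/(3\pi\rho^{3/4}\Lambda)$.
\end{lemma}

\subsection{Frozen denominators}
Stack rows into vectors of length $N=hd$. Let $e_t,g_t,\xi_t,w_\star$ be the stacked forms of $W_t-W_\star,G_t,\Xi_t,W_\star$. View $D_t$ as an $N\times N$ diagonal matrix, and set
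\[
H=I_h\otimes S,\qquad u_t=D_t\widehat m_t,\qquad x_t=H^{1/2}e_t,\qquad y_t=x_t+\sigma\xi_t .
\]
Then $g_t=H^{1/2}y_t$ and $e_{t+1}=qe_t-u_t-\omega w_\star$. For diagonal $D$ we always write $A=H^{1/2}DH^{1/2}$. In both regimes define, for $0\le a<a_c$,
\begin{equation}\label{eq:psi}
\theta=\frac{1-\beta_1}{1+\beta_1},\qquad a_c=\frac{2-\omega}{\theta},\qquad
\psi(a)=\frac{a^2}{\theta(a+\omega)(a_c-a)},\qquad \gamma(a)=\sigma^2(1+\psi(a)),
\end{equation}
with $\psi(0)=0$. The function $\gamma$ is continuous and increasing.

\begin{lemma}[Frozen recursion]\label{lem:frozen}
Replace $u_t$ by $Dm_t$, with $D$ a fixed positive diagonal matrix. If $\|A\|<a_c$, the recursion is exponentially stable, and its stationary law is Gaussian with
\[
\Cov(g)=\Gamma(D):=H^{1/2}\gamma(A)H^{1/2},\qquad \Cov(e)=\Sigma(D):=\sigma^2H^{-1/2}\psi(A)H^{-1/2}.
\]
If $\|A\|\ge a_c$, the total variances of $e_t$ and $u_t$, given the initial state, increase to infinity.
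\end{lemma}

\section{Critical learning rate and edge transfer}\label{sec:edge}
Suppose that all coordinates used the same step size $k$. Stability would require $k$ to stay below
\[
\kappa_c=a_c/\Lambda,
\]
and each gradient coordinate would have variance close to
\[
V(k)=\int\lambda\,\gamma(k\lambda)\,d\nu(\lambda).
\]
Adam's denominator reproduces the step size $k$ if $\eta=k(\sqrt{V(k)}+\varepsilon)$. The right side increases continuously from $0$ to
\begin{equation}\label{eq:etac}
\eta_c=\kappa_c\bigl(\sqrt{V(\kappa_c)}+\varepsilon\bigr).
\end{equation}
This number is finite exactly when $\int(\Lambda-\lambda)^{-1}d\nu<\infty$, that is, when $\zeta>1$.

For $\eta<\eta_c$, let $\kappa$ be the solution. For $\eta\ge\eta_c$, let $\kappa=\kappa_c$. Put $v_\star=(\eta/\kappa-\varepsilon)^2$. Then
\begin{equation}\label{eq:slack}
v_\star\ge V(\kappa)>0,\qquad\text{and}\qquad v_\star>V(\kappa)\iff\eta>\eta_c .
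\end{equation}
Let $\pi_\eta$ be the image of $\nu$ under the variance profile
\[
p(\lambda)=\sigma^2\psi(\kappa\lambda)/\lambda .
\]
We use Silverstein's theorem \cite{Silv}. Let $\Sigma_d$ be positive semidefinite $d\times d$ matrices, not necessarily bounded, whose spectral distributions converge weakly to a probability measure $\pi$. Then the spectral distribution of $d^{-1}\Sigma_d^{1/2}\Xi^\top\Xi\Sigma_d^{1/2}$ converges almost surely to a probability measure $\MP(\pi)$ that depends only on $\varphi$ and $\pi$. Define $\mu_\eta=\MP(\pi_\eta)$.

\begin{theorem}[Edge transfer]\label{thm:edge}
If $\eta<\eta_c$, the support of $\mu_\eta$ is compact, with right endpoint between $\varphi\,p(\Lambda)$ and $(1+\sqrt\varphi)^2p(\Lambda)$. If $\eta\ge\eta_c$, then $\mu_\eta$ does not depend on $\eta$, and
\begin{equation}\label{eq:tail}
\mu_\eta((x,\infty))\sim c_\nu\left(\frac{\varphi\sigma^2a_c}{2x}\right)^{\zeta}\qquad(x\to\infty).
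\end{equation}
\end{theorem}

\section{Denominator homogenization}
So far a common step size is only a guess, and for $\eta>\eta_c$ its consistency equation has no solution. The next two theorems show that $\kappa$ is nevertheless the right value for every $\eta$.

\subsection{Uniformly in the dimension}
\begin{theorem}[Dimension-free homogenization]\label{thm:U}
Under Assumption~\ref{ass:S}, in regime (U), let $d\to\infty$, $b\to0$ and $bT/\log(1/b)\to\infty$, with no other relation between $d$, $b$ and $T$. Then
\[
\frac1{hdT}\sum_{t\le T}\sum_{i,j}\E\bigl[(D_{t,ij}-\kappa)^2(1+G_{t,ij}^2)\bigr]\longrightarrow0 .
\]
\end{theorem}

Classical averaging does not apply here. When $d$ is much larger than $1/b$, some denominators may jump at every step, and some modes may be unstable. The proof allows both. It bounds one weighted gradient energy from above using the loss, and from below using the recursion for $\hv_t$. The two bounds are compatible only if $D_t\approx\kappa$.

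\subsection{With momentum}
\begin{theorem}[Homogenization with momentum]\label{thm:M}
Under Assumption~\ref{ass:S}, in regime (M), for each large $d$ there is a positive diagonal $d\times d$ matrix $D^\circ$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Fix $d$, let $b\to0$ with $T\ge b^{-3}$, and draw $t$ uniformly from $\{1,\dots,T\}$. Then $D_t\to I_h\otimes D^\circ$ in probability. Moreover, $W_t-W_\star$ converges in law to a matrix with independent $N(0,\Sigma^\circ)$ rows, where $\Sigma^\circ=\sigma^2\bigl(2(D^\circ)^{-1}-\theta S\bigr)^{-1}$.
\item As $d\to\infty$, we have $d^{-1}\|D^\circ-\kappa I\|_F^2\to0$, the spectral distribution of $\Sigma^\circ$ tends to $\pi_\eta$, and
\begin{equation}\label{eq:cond}
d^{-1}\tr\Sigma^\circ\to\int p\,d\nu+\Delta,\qquad \Delta=\frac{v_\star-V(\kappa)}{\Lambda^2}.
\end{equation}
\end{enumerate}
\end{theorem}

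Equation \eqref{eq:cond} shows what a learning rate above $\eta_c$ does. The limiting distribution no longer changes. The excess variance $\Delta>0$ is carried by $o(d)$ diverging eigenvalues of $\Sigma^\circ$. Thus these spikes and the power-law tail have the same threshold.

\section{Main result: a power-law phase for Adam}
\begin{theorem}[Spectral phase transition]\label{thm:main}
Run Adam \eqref{eq:adam1}--\eqref{eq:adam3} on the gradients \eqref{eq:grad}, under Assumption~\ref{ass:S}. Fix any $\eta>0$ and $\delta>0$.
\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item In regime (U), there is a constant $K$ such that, for all $d\ge K$ and all $0<b\le1/K$,
\[
R_T(\delta)\le\delta\qquad\text{for every }T\ge Kb^{-1}\log(1/b).
\]
In particular, $\tau_\delta\le\lceil Kb^{-1}\log(1/b)\rceil$ with probability at least $1-\delta$, however large $d$ is.
\item In regime (M), for each large $d$ there is $b_0(d)>0$ such that $R_T(\delta)\le\delta$ for all $0<b\le b_0(d)$ and $T\ge b^{-3}$.
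\end{enumerate}
The limit $\mu_\eta$ has compact support for $\eta<\eta_c$, and it has the tail \eqref{eq:tail} for every $\eta\ge\eta_c$.
\end{theorem}

\begin{corollary}[Gaussian data]\label{cor:gauss}
For isotropic Gaussian inputs with $d/n\to\rho\in(0,1)$, the threshold $\eta_c$ is finite, and for every $\eta\ge\eta_c$,
\begin{equation}
\boxed{\ \mu_\eta((x,\infty))\sim\frac{2}{3\pi\rho^{3/4}(1+\sqrt\rho)^2}\left(\frac{\varphi\sigma^2a_c}{2x}\right)^{3/2}.\ }
\end{equation}
As $\eta\uparrow\eta_c$, the right endpoint of the support is of order $(\eta_c-\eta)^{-2}$. In regime (M),
\[
\eta_c=\frac{2}{\theta(1+\sqrt\rho)^2}\left(\varepsilon+\sigma\sqrt{1+\frac{1+\rho^{1/2}+\rho^{-1/2}}{\theta}}\right).
\]
\end{corollary}

The convention of \cite{MM} quotes the exponent of the density, which corresponds here to $\alpha=5/2$. The rank convention of \cite{Liu} gives $\alpha_\star=2/3$. For general data, $\alpha=1+\zeta$. Since $\eta_c<\infty$ requires $\zeta>1$, this mechanism produces only exponents $\alpha>2$.

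\section{Separation from non-adaptive methods}
\begin{proposition}[A fixed step size needs exact tuning]\label{prop:gd}
In either regime, replace \eqref{eq:adam3} by $W_{t+1}=qW_t-km_t$ with a constant $k>0$. If $k<\kappa_c$, then as $t\to\infty$ and then $d\to\infty$, $\mu_t$ converges in probability to a compactly supported law. If $k>\kappa_c$, then $\|W_t\|_F\to\infty$ in probability for every large $d$.
\end{proposition}

Adam therefore replaces the single critical step size $\kappa_c$ by the half-line $[\eta_c,\infty)$.

\section{Discussion and claim boundary}
In this model the power law is a resonance. Modes near the top of the data spectrum are almost unstable, so they amplify noise by a factor proportional to $1/(\Lambda-\lambda)$. They are too few to inflate Adam's denominator enough to move the step size away from the threshold.

The mechanism can be tested, because the resonant modes change sign at every step. In regime (U), the comparison in Appendix~\ref{app:main} shows that $W_t+W_{t+1}$ has the bounded variance profile $(a_c-\kappa\lambda)^2p(\lambda)+\kappa^2\sigma^2\lambda$. Averaging two consecutive checkpoints therefore removes the tail. Also, $\mu_\eta$ does not depend on the teacher, so a power-law spectrum need not indicate that anything was learned.

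The exponent $5/2$ lies in the range $(2,4)$ reported for trained networks \cite{MM,Koth}. We do not claim that this mechanism accounts for those measurements. We also do not treat trained nonlinear hidden layers or the noiseless case. The exact tail is a statement about $\beta_2\to1$; a fixed $\beta_2$ close to $1$ gives it up to the error $\delta$.

\clearpage
\appendix

\section{Proofs of the data and frozen-recursion lemmas}
\paragraph{Lemma~\ref{lem:wishart}.}
Put $\lambda_-=(1-\sqrt\rho)^2$. Almost surely, the extreme eigenvalues of $S$ tend to $\lambda_-$ and $\Lambda$, and its spectral distribution tends to the density $\sqrt{(\Lambda-\lambda)(\lambda-\lambda_-)}/(2\pi\rho\lambda)$ \cite{BS}. This gives (i) and (iii). By orthogonal invariance, given the eigenvalues, $\chi(S)_{jj}$ is a bounded quadratic form in a uniform unit vector, with mean $d^{-1}\tr\chi(S)$. Concentration on the sphere and Borel--Cantelli give (ii) for all rational polynomials. Uniform approximation extends it to continuous $\chi$.

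\paragraph{Lemma~\ref{lem:frozen}.}
Diagonalize $A$ and consider a coordinate of $x_t$ with eigenvalue $a>0$. In regime (U), up to a constant forcing term,
\[
x_{t+1}=(q-a)x_t-a\sigma\xi_t .
\]
This is stable exactly for $a<1+q=a_c$, with stationary variance $\sigma^2a^2/(1-(q-a)^2)=\sigma^2\psi(a)$. Otherwise the variances of $x_t$ and of $H^{1/2}u_t=Ay_t$ diverge.

In regime (M),
\[
x_{t+1}=\phi x_t-\beta_1x_{t-1}-(1-\beta_1)a\sigma\xi_t,\qquad \phi=1+\beta_1-(1-\beta_1)a .
\]
Both roots of $z^2-\phi z+\beta_1$ lie in the open unit disc exactly when $|\phi|<1+\beta_1$, that is, $a<a_c$. The Yule--Walker equations then give the variance
\[
\frac{(1+\beta_1)(1-\beta_1)^2a^2\sigma^2}{(1-\beta_1)\bigl((1+\beta_1)^2-\phi^2\bigr)}=\frac{\sigma^2a}{2-\theta a}=\sigma^2\psi(a).
\]
For $a\ge a_c$ the roots satisfy $z_1\le-1$ and $|z_2|<1$. The impulse response is a nonzero multiple of $z_1^i-z_2^i$. Neither it nor its increments are square summable, and $H^{1/2}u_t=x_t-x_{t+1}$.

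In both regimes $\xi_t$ is independent of $x_t$, so the stationary covariance of $y_t$ is $\gamma(A)$. \qed

\section{Proof of the edge-transfer theorem}
Let $\Sigma_d$ be diagonal, with the quantiles of $\pi_\eta$ as entries, and let $Y=d^{-1/2}\Xi\Sigma_d^{1/2}$. If $0<\varphi'<\varphi$, the extreme singular values of a fixed block of $(\varphi'+o(1))d$ columns of $d^{-1/2}\Xi$ tend to $\sqrt\varphi\pm\sqrt{\varphi'}$. Also $\|d^{-1/2}\Xi\|\to1+\sqrt\varphi$ \cite{BS}.

For $\eta<\eta_c$, the profile $p$ is increasing and bounded by $p(\Lambda)$. This gives the upper bound on the endpoint. For the lower bound, keep the $\varphi'd$ columns of largest variance and let $\varphi'\downarrow0$.

For $\eta\ge\eta_c$, note that $\theta(a_c+\omega)=2$ in both regimes. Hence $p(\lambda)\sim\sigma^2a_c/(2(\Lambda-\lambda))$ as $\lambda\uparrow\Lambda$, and
\[
\pi_\eta((x,\infty))\sim c_\nu\bigl(\sigma^2a_c/(2x)\bigr)^\zeta .
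\]
Fix a small $r>0$. Split $Y=Y_1+Y_2$, where $Y_1$ keeps the columns of variance greater than $rx$. Then $\|Y_2\|\le(1+\sqrt\varphi)\sqrt{rx}+o(1)$. The fraction of columns in $Y_1$ tends to $\varphi'=\pi_\eta((rx,\infty))$, which vanishes as $x\to\infty$. The $i$th nonzero singular value of $Y_1$ is the $i$th largest standard deviation times a factor within $\sqrt{\varphi'}+o(1)$ of $\sqrt\varphi$. Given $r'\in(0,1)$, Weyl's inequality therefore yields, for small $r$ and all large $x$,
\[
\pi_\eta\bigl(((1+r')x/\varphi,\infty)\bigr)\le\mu_\eta((x,\infty))\le\pi_\eta\bigl(((1-r')x/\varphi,\infty)\bigr).
\]
Letting $r'\downarrow0$ proves \eqref{eq:tail}. \qed

\section{Three preliminary estimates}
From now on $\beta_2\ge(1+\beta_1)/2$. Constants do not depend on $b$ or $T$. They do not depend on $d$ either, except in Appendix~\ref{app:Ma}. For a scalar process write
\[
\av{Z}=\frac1{NT}\sum_{t\le T}\E Z_t .
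\]
The corrected second moment obeys, coordinatewise,
\begin{equation}\label{eq:vhat}
\hv_t=(1-b_t)\hv_{t-1}+b_tg_t^2,\qquad b_t=\frac{b}{1-\beta_2^t}\le b+\frac1t .
\end{equation}

The first estimate is the usual logarithmic bound for adaptive methods; compare \cite{DBBU}.

\begin{lemma}[Update energy]\label{lem:u}
Every coordinate of $u_t$ is at most $Cb^{-1/2}$ in absolute value. Also $N^{-1}\E|g_t|^2$ is at most $C/b$ in regime (U), and at most $Ct^2/b$ in regime (M). Finally, $\av{|u|^2}\le C$ if $T\ge b^{-1}\log(1/b)$ in (U), or if $T\ge b^{-3}$ in (M).
\end{lemma}

\begin{proof}
Work in one coordinate and put $j_t=g_t^2/(v_t+\varepsilon^2)\le1/b$. We have $m_t^2\le\sum_i\beta_1^ig_{t-i}^2$ and $\hv_t+\varepsilon^2\ge\beta_2^i(v_{t-i}+\varepsilon^2)$. Thus
\[
u_t^2\le C\sum_{0\le i<t}(\beta_1/\beta_2)^ij_{t-i}.
\]
This proves the first claim. The second follows from $e_{t+1}=qe_t-u_t-\omega w_\star$. Next, $1-z\le\log(1/z)$ gives
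\[
bj_t\le\log\frac{v_t+\varepsilon^2}{\beta_2(v_{t-1}+\varepsilon^2)},\qquad\text{so}\qquad
\sum_{t\le T}j_t\le2T+b^{-1}\log(1+v_T/\varepsilon^2).
\]
Average over coordinates, and apply Jensen's inequality and the second claim.
\end{proof}

The second estimate converts spectral information about $A$ into information about the mean step size. Part (ii) tests against the upper edge of the spectrum, as in \cite{MS}.

\begin{lemma}[Trace bounds]\label{lem:trace}
Let $D$ be diagonal with entries in $[0,\eta/\varepsilon]$, and let $\bar D=N^{-1}\tr D$. The following hold uniformly in $D$ as $d\to\infty$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Fix $k>0$ and a continuous nondecreasing $\chi$ on $[0,a')$, where $k\Lambda<a'\le\infty$. If $\|A\|<a'$, then
\[
N^{-1}\tr\bigl((kH-A)\chi(A)\bigr)\le(k-\bar D)\int\lambda\chi(k\lambda)\,d\nu+o(1).
\]
\item For fixed $r\in(0,\Lambda)$,
\[
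\bar D\le a_c/(\Lambda-r)+C_rN^{-1}\tr(A-a_c)_++o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For symmetric matrices $A,A'$ with eigenpairs $(a_i,\phi_i)$ and $(a'_l,\phi'_l)$,
\begin{equation}\label{eq:mono}
\tr\bigl((A-A')(\chi(A)-\chi(A'))\bigr)=\sum_{i,l}(a_i-a'_l)\bigl(\chi(a_i)-\chi(a'_l)\bigr)(\phi_i^\top\phi'_l)^2\ge0 .
\end{equation}
So the trace in (i) is at most
\[
\tr\bigl((kH-A)\chi(kH)\bigr)=\sum_j(k-D_j)\bigl(H\chi(kH)\bigr)_{jj}.
\]
Assumption~\ref{ass:S}(ii), which $H$ inherits from $S$, gives (i).

For (ii), take a continuous $\chi$ with values in $[0,1]$, vanishing below $\Lambda-r$, with $\chi(\Lambda)=1$. The same assumption gives
\[
\bar D\int\lambda\chi\,d\nu+o(1)=N^{-1}\tr(A\chi(H))\le a_c\int\chi\,d\nu+N^{-1}\tr(A-a_c)_++o(1).
\]
Now use $\int\lambda\chi\,d\nu\ge(\Lambda-r)\int\chi\,d\nu>0$.
\end{proof}

The third estimate is a pathwise inequality for one denominator. It remains valid when the denominator jumps.

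\begin{lemma}[Denominator potential]\label{lem:pot}
Let $D(v)=\eta/(\sqrt v+\varepsilon)$ and $f_1(v)=D(v)(\kappa-D(v))/\kappa$. There is a function $\Phi$ with $0\le\Phi(v)\le C\log(2+v)$ and the following property. If $c>0$, $v,v'\ge0$ and $g^2=v+c(v-v')\ge0$, then
\begin{equation}\label{eq:pot}
f_1(v)g^2\ge v_\star(\kappa-D(v))+c\bigl(\Phi(v)-\Phi(v')\bigr)-C/c .
\end{equation}
Moreover, $vf_1(v)\ge v_\star(\kappa-D(v))$ for all $v\ge0$.
\end{lemma}

\begin{proof}
Put $z=z(v)=\kappa/D(v)$ and $z_0=\kappa\varepsilon/\eta\in(0,1)$. Then $f_1=\kappa(z-1)/z^2$. Define
\[
f_0=\kappa(z-1)/z^3\le f_1,\qquad \Phi(v)=\int_{v_\star}^vf_0(w)\,dw .
\]
The bounds on $\Phi$ hold because $f_0$ has the sign of $v-v_\star$ and $|f_0|\le C/(1+v)$. Since $\sqrt{v/v_\star}=(z-z_0)/(1-z_0)$, the difference $v/v_\star-z^2$ has the sign of $z-1$. Therefore
\begin{equation}\label{eq:f0}
vf_1(v)\ge vf_0(v)\ge v_\star\kappa(z-1)/z=v_\star(\kappa-D(v)).
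\end{equation}

Suppose first that $v'\le v$. By \eqref{eq:f0}, it suffices to show that the mean of $f_0$ over $[v',v]$ is at most $f_1(v)$. There are three cases.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item If $z\le2$, use $f_0\le f_1$ and the fact that $f_1$ increases up to $z=2$.
\item If $2<z\le5$, then $f_1(v)\ge4\kappa/25>4\kappa/27=\max f_0$.
\item If $z>5$, we may assume $z(v')\ge1$, since $f_0<0$ below $v_\star$. In the variable $s=z(w)$, we have $f_0/\kappa\le\min(4/27,s^{-2})$, a nonincreasing function. The measure $dw$ has an increasing density, proportional to $s-z_0$. By Chebyshev's integral inequality, the mean of $f_0/\kappa$ is at most the unweighted mean of this bound over $[z(v'),z]$. That is at most its mean over $[1,z]$, which is at most
\[
\frac1{z-1}\left(\int_1^3\frac4{27}\,ds+\int_3^\infty\frac{ds}{s^2}\right)=\frac{17}{27(z-1)}\le\frac{z-1}{z^2}.
\]
The last step uses $17/27<(4/5)^2$.
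\end{itemize}

Suppose now that $v'>v$. Then $v'-v\le v/c$, and
\[
f_1(v)g^2\ge f_0(v)g^2=vf_0(v)+c\bigl(\Phi(v)-\Phi(v')\bigr)+c\int_v^{v'}\bigl(f_0(w)-f_0(v)\bigr)dw .
\]
Since $f_0'(w)\ge-C/w^2$, the last term is at least $-C/c$.
\end{proof}

\section{Proof of dimension-free homogenization}
We prove Theorem~\ref{thm:U}. Here $u_t=D_tg_t$ and $a_c=1+q$. Let $\F_t$ be generated by $W_1,\xi_1,\dots,\xi_t$. Both $D_t$ and $x_{t+1}$ are $\F_t$-measurable.

The matrices $D_t$ and $A_t$ are uniformly bounded. It suffices to work along a subsequence on which $\av{\tr(\kappa-D)}$ tends to some $\ell$, and the spectral distribution of $A_t$, averaged over time and noise, tends to some $\varpi$.

\paragraph{Step 1: most denominators move slowly.}
Since $q<1$, Lemma~\ref{lem:u} and Young's convolution inequality give
\[
\av{|u|^2+|e|^2+|y|^2+|g|^2}\le C .
\]
Draw a time $t\le T$ and a coordinate uniformly at random, and let $\|\cdot\|_2$ and $\|\cdot\|_4$ denote moments over this choice and the noise. Since $\sum_tv_t\le\sum_tg_t^2$ and $\hv_t\le2v_t$ for $t\ge1/b$, the variables $g_t^2$ and $\hv_{t-1}$ are tight. Also $b_t\to0$ in probability. By \eqref{eq:vhat}, $\hv_t-\hv_{t-1}\to0$ in probability. The function $D(v)$ is bounded and uniformly continuous. Hence
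\begin{equation}\label{eq:slow}
\|D_t-D_{t-i}\|_4\to0\qquad\text{for each fixed }i .
\end{equation}

\paragraph{Step 2: the loss balance.}
We have
\[
x_{t+1}=(q-A_t)y_t-q\sigma\xi_t-\omega H^{1/2}w_\star .
\]
The last term is negligible, because $|w_\star|^2=o(N)$. Independence gives $\E\,\xi_t^\top y_t=\sigma N$ and $\E|y_t|^2=\E|x_t|^2+\sigma^2N$. In $\av{\xi^\top Ay}$ we may replace $A_t$ by $A_{t-1}$, by \eqref{eq:slow} and H\"older's inequality with exponents $(4,4,2)$. So $\av{\xi^\top Ay}=\sigma\av{\tr A}+o(1)$.

Square the recursion and use $\sum_{t\le T}|x_t|^2\le|x_1|^2+\sum_{t\le T}|x_{t+1}|^2$. This gives
\begin{equation}\label{eq:energy}
\av{y^\top\bigl(1-(q-A)^2\bigr)y}\le\sigma^2\int(1-q^2+2qa)\,d\varpi(a)+o(1).
\end{equation}
For any diagonal $D$ and any $y$, with $g=H^{1/2}y$ and $u=Dg$, expanding both sides shows that
\begin{equation}\label{eq:split}
\tfrac12\,y^\top\bigl(1-(q-A)^2\bigr)y=g^\top f(D)g+Q(y,u),
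\end{equation}
where
\begin{align*}
f(D)&=(\kappa-D)-\frac{a_c}{2\kappa}(\kappa-D)^2=\frac{D(\kappa-D)}{\kappa}+\frac{\omega}{2\kappa}(\kappa-D)^2,\\
Q(y,u)&=\frac{1-q^2}{2}\,y^\top\Bigl(1-\frac{\kappa H}{a_c}\Bigr)y+\frac12\,u^\top\Bigl(\frac{a_c}{\kappa}-H\Bigr)u .
\end{align*}
Since $\kappa\Lambda\le a_c$ and $\|H\|\to\Lambda$, we have $Q(y,u)\ge-o(1)(|y|^2+|u|^2)$.

\paragraph{Step 3: recent noise cannot be cancelled.}
Fix $L$. For $t\ge L+2$ put $s=t-L$, $D^-=D_{s-1}$, $A^-=A_{s-1}$, and
\[
\tilde y_t=\sigma\xi_t-\sigma\sum_{i=0}^{L-1}(q-A^-)^iA^-\xi_{t-1-i},\qquad \tilde u_t=D^-H^{1/2}\tilde y_t .
\]
Set both to zero for earlier $t$. Given $\F_{s-1}$, the vector $\tilde y_t$ is centered Gaussian with covariance $\gamma_L(A^-)$, where
\[
\gamma_L(a)=\sigma^2\Bigl(1+a^2\sum_{0\le i<L}(q-a)^{2i}\Bigr).
\]
Unrolling the recursion gives
\begin{align*}
y_t-\tilde y_t&=(q-A^-)^Lx_s-\sum_{i=s}^{t-1}(q-A^-)^{t-1-i}H^{1/2}\bigl\{(D_i-D^-)g_i+\omega w_\star\bigr\},\\
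u_t-\tilde u_t&=D^-H^{1/2}(y_t-\tilde y_t)+(D_t-D^-)g_t .
\end{align*}
Pair either difference with $B\tilde y_t$, where $B$ is $\F_{s-1}$-measurable and bounded in norm. The terms containing $x_s$ or $w_\star$ have mean zero. Each remaining term has the form $\bigl((D_i-D^-)g_i\bigr)^\top B'\tilde y_t$, with $B'$ of the same kind as $B$. The coordinates of $B'\tilde y_t$ are conditionally Gaussian with variance at most $C_L$. So the average of such a term is at most $C_L\|D_i-D^-\|_4\|g\|_2=o(1)$ in absolute value.

Thus the cross terms vanish when $|y|^2$ or $Q(y,u)$ is expanded around $(\tilde y,\tilde u)$. We obtain
\begin{equation}\label{eq:bessel}
\av{|y|^2}\ge\av{|\tilde y|^2}-o(1),\qquad \av{Q(y,u)}\ge\av{Q(\tilde y,\tilde u)}-o(1).
\end{equation}
A fixed time shift changes the average of a bounded function of $D_t$ by $o(1)$. Hence the first inequality gives $\int\gamma_L\,d\varpi\le C$, with $C$ independent of $L$. As $L\to\infty$, $\gamma_L$ increases to $\gamma$ on $[0,a_c)$ and to infinity on $[a_c,\infty)$. Therefore
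\begin{equation}\label{eq:stable}
\varpi([a_c,\infty))=0,\qquad \int\gamma\,d\varpi<\infty .
\end{equation}
Lemma~\ref{lem:trace}(ii) now shows that $\ell\ge0$ when $\kappa=\kappa_c$. Together with \eqref{eq:slack}, this gives, for every $\eta$,
\begin{equation}\label{eq:sign}
(v_\star-V(\kappa))\,\ell\ge0 .
\end{equation}

\paragraph{Step 4: an upper bound on the weighted gradient energy.}
Let $\Gamma_L=H^{1/2}\gamma_L(A)H^{1/2}$. Applying \eqref{eq:split} to $(D^-,\tilde y)$ gives
\[
\av{Q(\tilde y,\tilde u)}=\frac12\int\bigl(1-(q-a)^2\bigr)\gamma_L\,d\varpi-\av{\tr\bigl(f(D)\Gamma_L\bigr)}+o(1).
\]
On $[0,a_c)$ we have $(1-(q-a)^2)\gamma(a)=\sigma^2(1-q^2+2qa)$. Combining \eqref{eq:energy}--\eqref{eq:stable} therefore yields
\[
\av{g^\top f(D)g}\le\av{\tr\bigl(f(D)\Gamma_L\bigr)}+\int(\gamma-\gamma_L)\,d\varpi+o(1).
\]
Use the first formula for $f$ and the bound $(\Gamma_L)_{jj}\ge\sigma^2\lambda_{\min}(H)$. For some $c>0$ independent of $L$,
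\[
\tr\bigl(f(D)\Gamma_L\bigr)\le\tr\bigl((\kappa H-A)\gamma_L(A)\bigr)-c\tr(\kappa-D)^2 .
\]
Let $\gamma^M=\min(\gamma,M)$ on $[0,a_c)$ and $\gamma^M=M$ on $[a_c,\infty)$. This function is continuous and nondecreasing. Replacing $\gamma_L$ by $\gamma^M$ changes the averaged trace by at most $C\int|\gamma_L-\gamma^M|\,d\varpi+o(1)$. Apply Lemma~\ref{lem:trace}(i) with $\chi=\gamma^M$ and $k=\kappa$. Take the limit along the subsequence, and then let $L,M\to\infty$. By \eqref{eq:stable} and monotone convergence,
\begin{equation}\label{eq:upper}
\limsup\Bigl(\av{g^\top f(D)g}+c\av{\tr(\kappa-D)^2}\Bigr)\le V(\kappa)\,\ell .
\end{equation}

\paragraph{Step 5: a lower bound on the same energy.}
By \eqref{eq:vhat}, $g_t^2=\hv_t+c_t(\hv_t-\hv_{t-1})$ with $c_t=1/b_t-1$. The sequence $c_t$ increases from $c_1=0$ and is at most $1/b$. Also $1/c_t\le3b_t$ for $t\ge2$. Apply Lemma~\ref{lem:pot} in every coordinate, using its last assertion at $t=1$. Summation by parts gives
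\[
\sum_{t=2}^Tc_t\bigl(\Phi(\hv_t)-\Phi(\hv_{t-1})\bigr)\ge-\sum_{t<T}(c_{t+1}-c_t)\Phi(\hv_t).
\]
By Jensen's inequality and Lemma~\ref{lem:u}, the expected coordinate average of the right side is at least $-Cb^{-1}\log(1/b)=-o(T)$. The errors $C/c_t$ also sum to $o(T)$. The second formula for $f$ now gives
\begin{equation}\label{eq:lower}
\av{g^\top f(D)g}\ge v_\star\ell+\frac{\omega}{2\kappa}\av{|(\kappa-D)g|^2}-o(1).
\end{equation}
Finally, \eqref{eq:sign}, \eqref{eq:upper} and \eqref{eq:lower} imply
\[
\limsup\Bigl(c\av{\tr(\kappa-D)^2}+\frac{\omega}{2\kappa}\av{|(\kappa-D)g|^2}\Bigr)\le-(v_\star-V(\kappa))\,\ell\le0 .
\]
This proves Theorem~\ref{thm:U}. \qed

\section{Proof of homogenization with momentum}\label{app:M}
We prove Theorem~\ref{thm:M}. Let $\mathsf v(k)=(\eta/k-\varepsilon)^2$ be the inverse of $D(\cdot)$. It is strictly decreasing on $(0,\eta/\varepsilon]$.

\subsection{Fixed dimension}\label{app:Ma}
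Here $N$ is fixed. For a vector $v$, let $D(v)$ and $A(v)$ be the corresponding matrices, and put
\[
\mathcal O=\{v\in(0,\infty)^N:\|A(v)\|<a_c\}.
\]
We show that at a typical time $\hv_t$ lies in a compact subset of $\mathcal O$. We then follow the standard averaging method \cite{KY}.

\paragraph{Step 1: tightness.}
Write $u_t=\tilde D_tm_t$ with $\tilde D_t=D_t/(1-\beta_1^t)$. By \eqref{eq:vhat}, for small $b$ we have $\beta_1^2\tilde D_t\le\tilde D_{t-1}$ for all $t\ge t_1$, where $t_1$ depends only on $\beta_1$. Multiply the coordinatewise identity
\[
2(1-\beta_1)m_tg_t=(1-\beta_1)^2g_t^2+m_t^2-\beta_1^2m_{t-1}^2
\]
by $\tilde D_t$ and sum over $t_1\le t\le T$. Separately, telescope $e_t^\top He_t$ over the same range. The results are
\begin{align*}
\frac{1-\beta_1}2\sum g_t^\top D_tg_t&\le\sum u_t^\top g_t+C|m_{t_1-1}|^2,\\
2\sum u_t^\top He_t&\le e_{t_1}^\top He_{t_1}+\sum u_t^\top Hu_t .
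\end{align*}
Since $g_t=He_t+\sigma H^{1/2}\xi_t$, Lemma~\ref{lem:u} gives $\E\sum g_t^\top D_tg_t\le CT$.

In one coordinate put $w_t=(v_t+\varepsilon^2)^{1/2}$. Then $b(g_t^2+\varepsilon^2)/w_t\ge w_t-\sqrt{\beta_2}\,w_{t-1}$. With $t_0=\lceil1/b\rceil$, it follows that
\[
\frac12\sum_{t_0<t\le T}w_t\le\sum_{t_0<t\le T}\frac{g_t^2}{w_t}+\varepsilon T+\frac{w_{t_0}}b .
\]
For $t>t_0$ we have $1/w_t\le CD_t$. Also $\E w_{t_0}/b\le Cb^{-5/2}\le CT$. So the time averages over $t>t_0$ of $\E w_t$ and of $\E|g_t|\le\E(g_t^2/w_t+w_t)$ are bounded. Since $H$ is invertible, the state $Z_t=(e_t,m_{t-1},\hv_{t-1})$ at a uniform time is tight.

\paragraph{Step 2: limit states are stable.}
Pass to a subsequence along which $Z_t$ converges in law to $(e,m,v)$. Given the past, $g_{t,j}$ is Gaussian with variance $\sigma^2H_{jj}$. So $\min(g_{t,j}^2,1)$ has conditional mean at least some $c>0$. The variable $\hv_{t,j}$ averages past squared gradients with weights at most $b_t$. Chebyshev's inequality for martingale differences gives $\PP(\hv_{t,j}<c/2)\le Cb_t$. Thus $v$ has positive entries almost surely.

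For fixed $L$, the update $u_{t+L}$ converges in law to the corresponding update of the recursion frozen at $D(v)$ and started from $(e,m)$. By Fatou's lemma and Lemma~\ref{lem:u}, the second moment of this frozen update is bounded independently of $L$. The divergence statement in Lemma~\ref{lem:frozen} then forces $\|A(v)\|<a_c$ almost surely.

Consequently, for each $\delta>0$ there is a compact set $\mathcal K\subset\R^{2N}\times\mathcal O$ with $\liminf\PP(Z_t\in\mathcal K)\ge1-\delta$.

\paragraph{Step 3: the averaged flow.}
On $\mathcal O$ consider
\begin{equation}\label{eq:ode}
\dot v=\diag\Gamma(D(v))-v,\qquad
J=\tr\mathcal G(A)+\sum_j\int_{D_j}^{\eta/\varepsilon}\mathsf v(k)\,dk,\qquad \mathcal G(a)=\int_0^a\gamma .
\end{equation}
Then $\partial J/\partial D_j=\dot v_j$, so $\dot J=\sum_jD'(v_j)\dot v_j^2\le0$, with equality only at equilibria. The function $J$ tends to infinity if $\|A\|\to a_c$ or if some $v_j\to\infty$. Also $\dot v_j\ge\sigma^2H_{jj}-v_j$. So trajectories started in a compact subset of $\mathcal O$ stay in a compact subset. By LaSalle's principle they approach the set of equilibria, which is therefore nonempty.

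For two equilibria $v$ and $v'$, inequality \eqref{eq:mono} with $\chi=\gamma$ reads
\[
\sum_j\bigl(D(v_j)-D(v'_j)\bigr)(v_j-v'_j)\ge0 .
\]
As $D(\cdot)$ is strictly decreasing, $v=v'$. Hence there is a unique equilibrium $v^\circ$. It attracts every trajectory and is the unique minimizer of $J$. Dini's theorem, applied to $J$, makes the attraction uniform on compact sets. The flow decouples over the rows of $W$, so uniqueness gives $D(v^\circ)=I_h\otimes D^\circ$.

\paragraph{Step 4: averaging.}
Fix $\mathsf t>0$, and run Adam for $\lfloor\mathsf t/b\rfloor$ steps from a state in $\mathcal K$ at a time $t\ge b^{-2}$. The bias corrections are then $1+O(e^{-1/b})$ and are absorbed in the errors below. Let $\mathcal K'\subset\mathcal O$ be a compact neighborhood of the closure of all trajectories of \eqref{eq:ode} issued from $\mathcal K$. Stop the process when $\hv$ leaves a smaller such neighborhood contained in the interior of $\mathcal K'$.

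The pair $Y_s=(e_s,m_{s-1})$ obeys $Y_{s+1}=M(\hv_s)Y_s+B(\hv_s)\xi_s$, with $M$ and $B$ Lipschitz on $\mathcal K'$. By Lemma~\ref{lem:frozen} and compactness, a fixed power of $M(v)$ has norm at most $1/4$ throughout $\mathcal K'$. Hence products of these matrices decay exponentially, at a uniform rate, along any sequence in $\mathcal K'$ with small enough increments.

Put $\mathsf l=\log(1/b)$. With probability tending to one, $|\xi_s|\le\mathsf l$ during the whole run. On this event, induction on $s$ gives
\[
|Y_s|\le C\mathsf l,\qquad |\hv_s-\hv_{s-1}|\le Cb\,\mathsf l^2 .
\]
Cut the run into blocks with lengths between $b^{-1/2}$ and $3b^{-1/2}$. On each block, run the recursion frozen at the initial value of $\hv$, with the same initial $Y$ and the same noise. It differs from $Y_s$ by $O(b^{1/2}\mathsf l^3)$. It is a stable Gaussian autoregression, so the block average of its squared gradient equals $\diag\Gamma$ up to an error of conditional $L^2$ norm $O(b^{-1/4}\mathsf l^2)$.

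Thus, at the block ends, $\hv$ follows an Euler scheme for \eqref{eq:ode} whose errors sum to $o(1)$ in probability. By Gronwall's inequality, with probability tending to one the process is not stopped and ends within $o(1)$ of $v(\mathsf t)$. The frozen recursion on the last block shows that the law of the final $e$ approaches $N(0,\Sigma(D(v(\mathsf t))))$. All estimates are uniform over $\mathcal K$.

A uniform time exceeds $b^{-2}$ with probability tending to one. Shifting it by $\lfloor\mathsf t/b\rfloor$ changes its law by $o(1)$ in total variation. Let $\mathsf t\to\infty$ and then $\delta\to0$. Since $\Sigma(D)=\sigma^2(2D^{-1}-\theta H)^{-1}$ when $\omega=0$, this proves part (a).

\subsection{Large dimension}
Write $D_j$ for the entries of $D^\circ$ and $\bar D$ for their mean. The equilibrium equation is $\Gamma_{jj}=\mathsf v(D_j)$. Fix $0<k\le\kappa$ with $k<\kappa_c$. Lemma~\ref{lem:trace}(i), with $\chi=\gamma$, gives
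\[
\frac1d\sum_j(k-D_j)\bigl(\mathsf v(D_j)-\mathsf v(k)\bigr)\le(\bar D-k)\bigl(\mathsf v(k)-V(k)\bigr)+o(1).
\]
Each summand on the left is nonnegative. It is bounded away from zero when $|D_j-k|$ is, uniformly for $k$ near $\kappa$.

If $\eta<\eta_c$, take $k=\kappa$; the right side is then $o(1)$. If $\eta\ge\eta_c$, then $\bar D\le\kappa_c+o(1)$ by Lemma~\ref{lem:trace}(ii), and $0\le\mathsf v(k)-V(k)\le C$ for $k$ near $\kappa_c$. The right side is then at most $C(\kappa_c-k)+o(1)$, and we let $k\uparrow\kappa_c$. Since the $D_j$ are bounded, in both cases $d^{-1}\sum_j(D_j-\kappa)^2\to0$.

It follows that $(D^\circ)^{-1}-\kappa^{-1}I$ is the sum of a matrix of rank $o(d)$ and a matrix of norm $o(1)$. So the spectral distribution of $(\Sigma^\circ)^{-1}$ tends to the law of $(2/\kappa-\theta\lambda)/\sigma^2=1/p(\lambda)$ under $\nu$. This law has no atom at zero. Hence the spectral distribution of $\Sigma^\circ$ tends to $\pi_\eta$.

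Finally, insert $\theta S=2(D^\circ)^{-1}-\sigma^2(\Sigma^\circ)^{-1}$ into the one-row identity $\Gamma=S\Sigma^\circ S+\sigma^2S$. Its diagonal becomes
\[
4\Sigma^\circ_{jj}=\theta^2(\eta-\varepsilon D_j)^2+2\sigma^2D_j+\sigma^2\theta(1-\theta)D_j^2S_{jj}.
\]
The same computation for scalars, integrated against $\nu$, gives
\[
4\int p\,d\nu=\theta^2\kappa^2V(\kappa)+2\sigma^2\kappa+\sigma^2\theta(1-\theta)\kappa^2\int\lambda\,d\nu .
\]
Average the first identity over $j$ and subtract the second. This shows that $d^{-1}\tr\Sigma^\circ-\int p\,d\nu\to\theta^2\kappa^2(v_\star-V(\kappa))/4$. The limit vanishes unless $\kappa=2/(\theta\Lambda)$, so it always equals $\Delta$. \qed

\section{Proof of the main theorem}\label{app:main}
We use two standard facts \cite{BS}. A perturbation of rank $k$ changes the distribution function of the singular values by at most $k/d$. The $\ell^2$ distance between the ordered singular values of two matrices is at most their Frobenius distance. In particular, $W_t$ may be replaced by $W_t-W_\star$ in both regimes.

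\paragraph{Regime (U).}
If no $K$ works, there is a sequence as in Theorem~\ref{thm:U} along which $R_T(\delta)>\delta$. That theorem controls the second term of $\Psi_t$. It also gives
\[
e_{t+1}=(q-\kappa H)e_t-\kappa\sigma H^{1/2}\xi_t-\varrho_t,\qquad \varrho_t=(D_t-\kappa)g_t+\omega w_\star,\qquad \av{|\varrho|^2}\to0 .
\]
Fix $r>0$ with $\nu(\{\Lambda-r\})=0$, and let $\Pi$ be the spectral projection of $H$ onto $[0,\Lambda-r]$. On its range, the spectrum of $q-\kappa H$ lies in $[-1+\kappa r,q]$. Let $\bar e_t$ be a stationary solution on this range, driven by the same noise, with $\varrho_t$ removed. Young's inequality gives $\av{|\Pi e-\bar e|^2}\to0$.

As a matrix, $\bar e_t$ has independent centered Gaussian rows with covariance $p(S)\mathbf 1\{S\le\Lambda-r\}$. By Silverstein's theorem and the rank bound, its limiting spectral distribution is within $\nu((\Lambda-r,\Lambda])$ of $\mu_\eta$. The matrix corresponding to $(1-\Pi)e_t$ has rank at most $(\nu((\Lambda-r,\Lambda])+o(1))d$. Letting $r\downarrow0$ shows that $d_L(\mu_t,\mu_\eta)\to0$ in probability at a uniform time. So $R_T(\delta)\to0$, a contradiction.

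\paragraph{Regime (M).}
Apply Theorem~\ref{thm:M}(a) at fixed $d$, and then Theorem~\ref{thm:M}(b) and Silverstein's theorem. The description of $\mu_\eta$ in both regimes is Theorem~\ref{thm:edge}. \qed

\paragraph{Corollary~\ref{cor:gauss}.}
The tail follows from Lemma~\ref{lem:wishart} and \eqref{eq:tail}. For $k$ near $\kappa_c$,
\[
V'(k)\asymp\int_0^1\frac{r^{1/2}\,dr}{(r+\kappa_c-k)^2}\asymp(\kappa_c-k)^{-1/2}.
\]
Hence $\eta_c-\eta\asymp(\kappa_c-\kappa)^{1/2}$, while $p(\Lambda)\asymp(\kappa_c-\kappa)^{-1}$. Theorem~\ref{thm:edge} gives the order of the endpoint.

The Marchenko--Pastur law has mean one and satisfies $\int(\Lambda-\lambda)^{-1}d\nu=1/(\sqrt\rho\,(1+\sqrt\rho))$. Thus
\[
\int\frac{\lambda^2}{\Lambda-\lambda}\,d\nu=1+\rho^{1/2}+\rho^{-1/2}.
\]
Substitution in \eqref{eq:etac} gives $\eta_c$. \qed

\section{Proof of the separation}
Apply Lemma~\ref{lem:frozen} with $D=kI$. If $k<\kappa_c$ and $d$ is large, $W_t-W_\star$ converges in law to a Gaussian matrix. Its rows are independent with covariance $\sigma^2S^{-1}\psi(kS)$, which is bounded uniformly in $d$. Its mean is zero in regime (M) and has Frobenius norm at most $\|W_\star\|_F$ in regime (U). Silverstein's theorem and the bound on $\|\Xi\|$ give a compactly supported limit.

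If $k>\kappa_c$ and $d$ is large, then $\|A\|>a_c$. Given $W_1$, the matrix $W_t$ is Gaussian with diverging variance. This proves Proposition~\ref{prop:gd}. \qed

\section{Claim ledger}
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item Proved in regimes (U) and (M): homogenization of the denominator, the limiting spectral distribution, the threshold $\eta_c$, and the tail exponent and constant.
\item Proved in regime (U): uniformity in the dimension, including a dimension-free upper bound on the onset time.
\item Proved in regime (M): above $\eta_c$, a positive share of the variance moves into $o(d)$ directions.
\item Not proved: uniformity in the dimension with momentum, explicit values of $K$ and $b_0(d)$, or a matching lower bound on $\tau_\delta$.
\item Not claimed: any conclusion about the noiseless nonlinear model of \cite{Liu}.
\end{itemize}

\end{document}
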